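# Lower Bounds for Trace-Penalized Diagonal Quasi-Newton Algorithms With Armijo Backtracking on Linear Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Yahaya *et al.* (IEEE Access, 2022) proposed a diagonal quasi-Newton algorithm that combines a weighted least-change principle, a trace penalty and a damping factor ν. They stated that it converges R-linearly on strongly convex least-squares problems. We examine how far this statement can be taken with their Armijo backtracking and their practical safeguard, which modifies the direction but not the stored matrix. For the identity weight and ν ∈ [1/2, 1], we show that k iterations reduce the logarithm of the error by at least a multiple of μ((1−ν)k + log k), where μ is the convexity modulus. In every sufficiently large fixed dimension, and for ν close to 1, an open set of linear least-squares problems and starting points attains this order. In particular, the undamped method can converge only at a polynomial rate, with an arbitrarily small exponent. For the DFP-type weight and every ν ∈ (0, 1), we construct a linear least-squares problem in two variables on which the safeguarded algorithm converges to a nonstationary point. All runs start from the identity matrix, and the Armijo and safeguard constants may be any numbers in (0, 1/5].

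**INDEX TERMS** Least squares, diagonal updating, weak secant condition, trace penalty, lower bounds, nonconvergence.

## I. INTRODUCTION

We consider least-squares problems

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2, \tag{1}$$

where the residual $r$ has Jacobian $J$, so that the gradient is $g=J^Tr$. Diagonal quasi-Newton methods replace the Hessian by a diagonal matrix $B$. After a step $s$, they correct $B$ so that $s^TBs$ equals an estimate of the curvature along $s$.

This weak secant condition is due to Dennis and Wolkowicz [2], and Zhu, Nazareth and Wolkowicz [3] derived the associated least-change diagonal update. Andrei [4] added the trace of the new matrix to the least-change objective in order to cluster its eigenvalues. His update has since been used in nonsmooth optimization [5] and adapted to (1) in [6]. Weighted diagonal updates analogous to the Davidon–Fletcher–Powell (DFP) formula were studied in [7].

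Yahaya *et al.* [1] combined the trace penalty, a weight $W\in\{I,B\}$ and a damping factor in their generalized structured diagonal algorithm (GSDA). Their Theorem 1 asserts R-linear convergence on strongly convex problems without any safeguard, and the damping is presented as a convenience for the proof. This raises two questions. Can the damping be removed? Does the weight affect the guarantee?

The closest negative results concern other methods. Liu *et al.* [8] showed that full DFP with Wolfe steps can fail on a strongly convex function whose Hessian is not Lipschitz. Li, Jiang and Hong [9] showed that the Barzilai–Borwein method fails to be superlinear on an open set of quadratics. Slow examples with unbounded model Hessians appear in [10], where the growth of those matrices is prescribed. In our examples the update itself produces the growth, the objective is quadratic, and linear convergence or convergence itself is lost. We know of no earlier lower bounds for trace-penalized diagonal updates.

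The contributions below refer to GSDA with Armijo backtracking and the safeguards of [1], as stated in Section II.

1. For $W=I$ we prove an upper bound on strongly convex problems. It is R-linear with damping and polynomial without it (Theorem 1).
2. For large fixed $n$ and weak or no damping, we match the order of its exponent on an open set of linear problems and starting points (Theorem 2). Without damping, the worst-case cost of a small relative accuracy $\varepsilon$ is $\varepsilon^{-\Theta(1/\mu)}$ iterations for small $\mu$. Steepest descent needs $O(\mu^{-1}\log(1/\varepsilon))$ on the same problems.
3. For $W=B$ and each damping factor in $(0,1)$, we give a two-variable linear problem on which the iterates converge to a nonstationary point (Theorem 3). Thus [1, Theorem 1] is false, and the safeguards of [1] do not repair it.

Section II states the algorithm, Section III proves the upper bound, and Section IV gives the two constructions. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the vector of ones. Products and powers of vectors are componentwise, and $a\cdot b$ is the inner product. A superscript $(k)$ denotes the iteration, a superscript $+$ denotes the next iteration, and $f_k=f(x^{(k)})$.

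## II. STATEMENT OF THE ALGORITHM

Write $B=\operatorname{diag}(b)$, $W=\operatorname{diag}(w)$ and $p=s^2$. The curvature estimate of [1] is

$$\gamma=\|J^+s\|^2+(r^+)^T(J^+-J)s .$$

The correction $c$ is obtained by minimizing $\frac12\sum c_i^2/w_i^2+\sum(b_i+c_i)$ subject to $(b+c)\cdot p=\gamma$. This gives [1, eq. (19)]:

$$c=w^2(\lambda p-\mathbf 1),\qquad \lambda=\frac{\gamma-b\cdot p+w^2\cdot p}{w^2\cdot p^2}. \tag{2}$$

Dividing $p$ and $\gamma$ by the same positive number does not change $c$.

**Algorithm 1** GSDA with the safeguard of [1, Remark 2]

**Input:** $x^{(0)}$, $b^{(0)}=\mathbf 1$, $\nu\in(0,1]$, and $\varsigma,\epsilon^*\in(0,1/5]$.

**Step 1:** Stop if $g=0$. Put $\tilde b_i=b_i$ if $b_i\ge\epsilon^*$, and $\tilde b_i=1$ otherwise. Set $d_i=-g_i/\tilde b_i$.

**Step 2:** Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $f(x+\alpha d)\le f(x)+\varsigma\alpha\, g\cdot d$. Set $s=\alpha d$ and $x^+=x+s$.

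**Step 3:** Compute $c$ from (2), with $w=\mathbf 1$ if $W=I$ and $w=b$ if $W=B$. Set $b^+=\nu b+c$ and return to Step 1.

The factor $\nu$ is called $\nu_2$ in [1], where it lies in $(0,1)$. For $W=B$, a second safeguard in [1] permits (2) when

$$b^2\cdot p^2\ge\nu_1(\mathbf 1\cdot p)(b^2\cdot p), \tag{3}$$

where $\nu_1$ is small. We allow any $\nu_1\in(0,1/5]$. Our example for $W=B$ satisfies (3) at every iteration, so the action taken when (3) fails is irrelevant.

For a linear residual $r(x)=Jx$ we have $f=\frac12x^TAx$ with $A=J^TJ$. Then $\gamma=s^TAs$ and $g^+=g+As$, and the case $W=I$, $\nu=1$ is exactly Andrei's update. The Armijo inequality becomes

$$Q(\alpha):=\frac{\alpha\, d^TAd}{\tilde b\cdot d^2}\le 2(1-\varsigma). \tag{4}$$

Since $8/5\le2(1-\varsigma)<2$, Step 2 returns $\alpha=1$ if $Q(1)<8/5$. It returns a given trial value $\alpha$ if $1<Q(\alpha)<8/5$. These formulas define an iteration on $(g,b)$ for every symmetric $A$, including singular ones.

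*Remark 1:* Some safeguard is necessary. Take $\nu<1$, $A=\operatorname{diag}(1,\frac12)$ and $g^{(0)}=(1,y)$ with $y\neq0$ small. For either weight, $g^{(1)}=(0,y/2)$ and $b^{(1)}_2=\nu-1+O(y^2)<0$. The unsafeguarded direction $-B^{-1}g$ is then an ascent direction, and backtracking never terminates.

## III. CONVERGENCE ANALYSIS

In this section $W=I$, and we use two assumptions.

*Assumption 1:* The function $f$ is $C^2$ and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. Its minimum is $f_*$.

*Assumption 2:* At every iteration, $|\gamma|\le\Gamma\|s\|^2$.

Assumption 2 holds if $J$ is bounded and Lipschitz on the initial level set. For linear residuals one can take $\Gamma=L$. Define

$$q=\max\{\nu,1-\nu\},\qquad \tau_j=1+q+\dots+q^j,\qquad S_k=\sum_{j<k}\frac1{\tau_j}.$$

From $\tau_j\le j+1$ and $1/\tau_j=1-q+q^{j+1}/\tau_j$ we obtain, for $k\ge1$,

$$\max\{(1-q)k,\ \log(k+1)\}\le S_k\le(1-q)k+1+\log k. \tag{5}$$

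*Lemma 1: Under Assumption 2, $\|b^{(k)}\|\le(1+\Gamma)\sqrt n\,\tau_k$.*

*Proof:* Let $\Pi_p$ be the orthogonal projector onto $p^\perp$. The update reads

$$b^+=\big(\Pi_p-(1-\nu)I\big)b-\Pi_p\mathbf 1+\gamma p/\|p\|^2. \tag{6}$$

The matrix multiplying $b$ has norm at most $q$, and $|\gamma|\le\Gamma\,\mathbf 1\cdot p\le\Gamma\sqrt n\|p\|$. Hence $\|b^+\|\le q\|b\|+(1+\Gamma)\sqrt n$. The claim follows by induction from $\|b^{(0)}\|=\sqrt n$. □

*Theorem 1: Let Assumptions 1 and 2 hold. Put $\bar\alpha=\min\{1,(1-\varsigma)\epsilon^*/L\}$ and $\kappa=2\varsigma\bar\alpha/(1+\Gamma)$. Then Algorithm 1 with $W=I$ satisfies*

$$f_k-f_*\le(f_0-f_*)\exp\!\big(-\kappa\mu S_k/\sqrt n\big). \tag{7}$$

*Proof:* Since $\tilde b_i\ge\epsilon^*$, we have $\|d\|^2\le-g\cdot d/\epsilon^*$. The Armijo inequality therefore holds whenever $\alpha\le2(1-\varsigma)\epsilon^*/L$, so the accepted step is at least $\bar\alpha$. By Lemma 1 and $\|g\|^2\ge2\mu(f-f_*)$,

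$$f_k-f_{k+1}\ge\frac{\varsigma\bar\alpha\|g^{(k)}\|^2}{\max_i\tilde b_i^{(k)}}\ge\frac{\kappa\mu}{\sqrt n\,\tau_k}(f_k-f_*).$$

Iterating gives (7). □

*Remark 2:* Suppose instead that $\nu=1$ and that each *stored* entry is replaced by $\max\{b_i,\epsilon^*\}$ after Step 3. Put $X=n(4+\Gamma^2)/2$. Since $b>0$, (6) gives

$$\|b^+\|^2\le\|b-\mathbf 1\|^2+n\Gamma^2+n\le\|b\|^2-2\|b\|+2X.$$

The right side is at most $X^2$ when $\|b\|\le X$. Thus $\|b^{(k)}\|\le X$ for all $k$, and the proof above gives R-linear convergence without damping.

## IV. WORST-CASE EXAMPLES

### A. THE IDENTITY WEIGHT: A MATCHING LOWER BOUND ON AN OPEN SET

The trace penalty drives down the entries of $b$ in coordinates where the steps are small. The weak secant condition compensates by driving another entry up. We show that this process can be stable, and then that it can be reached from $b=\mathbf 1$. The same two-stage plan is used for nonsmooth BFGS in [11].

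For $n\ge9$ and $\sigma\in[0,\frac12]$, let $A_\sigma$ be the Hessian of

$$\frac\sigma2x_1^2+\frac34\sum_{i=2}^9\Big(x_i-\frac{x_1}{\sqrt2}\Big)^2+\frac12\sum_{i=10}^nx_i^2. \tag{8}$$

Every symmetric $A$ near $A_\sigma$ can be written uniquely as

$$A=\begin{pmatrix}\sigma_A+z^THz&-(Hz)^T\\-Hz&H\end{pmatrix},\qquad H\succ0 .$$

Put $\xi_*=(1,z)$, so that $A\xi_*=(\sigma_A,0,\dots,0)$. Let $p_*=\xi_*^2$, let $\Pi$ be the orthogonal projector onto $p_*^\perp$, and let $v=-\Pi\mathbf 1$. These quantities depend continuously on $A$.

We group the coordinates as the first, the middle eight, and the rest. At $A=A_\sigma$ we have $\sigma_A=\sigma$, $H=\operatorname{diag}(\frac32I_8,I)$, and

$$p_*=(1;\tfrac12;0),\qquad\|p_*\|^2=3,\qquad\|z\|^2=4,\qquad v=(\tfrac23;-\tfrac16;-1).$$

When $g_1\ne0$, write the search direction as $d=d_1\xi$ with $\xi=(1,\zeta)$.

*Lemma 2: Fix $n\ge9$ and $\sigma\in[0,\frac12]$, and let $W=I$. There are $\eta\in(0,\frac1{100}]$ and a neighborhood $\mathcal N$ of $A_\sigma$ with the following property. Let $A\in\mathcal N$. Suppose that at some iteration, relabeled $0$, we have $g_1\neq0$ and, for some $T$,*

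$$T\ge1/\eta,\qquad(1-\nu)T\le1,\qquad\|b-Tv\|\le\eta T,\qquad\|\zeta-z\|\le\eta. \tag{9}$$

*Put $t_0=T$ and $t_{j+1}=\nu t_j+1$. Then at every iteration $j\ge0$,*

$$Q(1)<\tfrac85,\quad g_1\ne0,\quad b_1\ge t_j/2,\quad b_i<0\ \ (i\ge2),\quad\|\zeta\|^2\le5,\quad\zeta\cdot z>0. \tag{10}$$

*If $\nu=1$, then also $b^{(j)}=jv+O(\log j)$ and $\zeta^{(j)}=z+O(1/j)$.*

*Proof:* By (9), $t_j\le t_{j+1}\le t_j+1$ and $1-\nu\le1/t_j$. Define

$$e=(b_2,\dots,b_n)/b_1,\qquad y=\zeta-z,\qquad\delta=b\cdot p_*/b_1,\qquad Y=(y,\delta).$$

For a small $\varrho>0$, consider an iteration at which $g_1\neq0$ and, with $t=t_j$,

$$\|b-tv\|\le\varrho t,\qquad\|y\|\le\varrho. \tag{11}$$

The implied constants below are uniform for small $\mathcal N$, $\varrho$ and $\eta$. Condition (11) gives $b_1\asymp t$ and $Q(1)=O(1/t)$, so it implies (10). It also gives $Y=O(\varrho)$, because $v\cdot p_*=0$.

*One iteration.* Normalize $p=\xi^2$ and $\gamma=\xi^TA\xi$. Put $\ell=\lambda/b_1$ and $u=b_1^+/b_1$. By (2),

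$$\ell=-\frac{\delta+2(ez)\cdot y}{\|p_*\|^2}+O(\|Y\|^2+1/t),\qquad u=1+\ell+O(1/t). \tag{12}$$

Thus $b^+-b=O(\varrho t+1)$, so $b_1^+$ is large and the other entries of $b^+$ are negative. From $g=-d_1(b_1,\zeta)$ and $g^+=g+d_1A\xi$ we obtain the exact formulas

$$g_1^+=\Big(1-\frac{(A\xi)_1}{b_1}\Big)g_1,\qquad\zeta^+=\frac{u\,\big(z+(I-H)y\big)}{1-(A\xi)_1/b_1}. \tag{13}$$

In particular $g_1^+\ne0$. We also have $u\delta^+=\nu\delta-\mathbf 1\cdot p_*/b_1+\ell\,p\cdot p_*$. Hence, up to errors $O(\|Y\|^2+1/t)$,

$$y^+=(I-H)y+\ell z,\qquad\delta^+=-2(ez)\cdot y. \tag{14}$$

*Contraction.* Evaluate the linear part of (12) and (14) at $A=A_\sigma$ and $e=(v_2,\dots,v_n)/v_1$. There $ez=-z/4$. Write $y=\bar yz+y_\perp$ with $y_\perp\perp z$. The linear map is

$$y_\perp\mapsto(I-H)y_\perp,\qquad\begin{pmatrix}\bar y\\\delta\end{pmatrix}\mapsto\begin{pmatrix}1/6&-1/3\\2&0\end{pmatrix}\begin{pmatrix}\bar y\\\delta\end{pmatrix}.$$

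The first block has eigenvalues in $\{-\frac12,0\}$. The second has two complex eigenvalues of modulus $\sqrt{2/3}$. The map is therefore a strict contraction in some norm $\|\cdot\|_*$. By continuity we can fix $\mathcal N$, $\varrho$ and $\vartheta<1$ so that, for all small $\eta$, (11) implies

$$\|Y^+\|_*\le\vartheta\|Y\|_*+O(1/t).$$

*Induction.* Suppose that (11) holds at iterations $0,\dots,j-1$. We have $Y^{(0)}=O(\eta)$, and $t_j\le(1+j-i)t_i$ for $i\le j$. Therefore

$$Y^{(j)}=O(\eta\vartheta^j+1/t_j)=O(\eta), \tag{15}$$

and the same estimate holds at earlier indices. Put $E_i=\Pi b^{(i)}-t_iv$. Since $\Pi p_*=0$, the update gives

$$E_{i+1}=\nu E_i+\lambda^{(i)}\,\Pi(p^{(i)}-p_*).$$

Here $\lambda=O(t\|Y\|+1)$ and $p-p_*=O(\|Y\|)$. Thus

$$\|E_{i+1}\|\le\nu\|E_i\|+O(\eta^2\vartheta^{2i}t_i+1/t_i). \tag{16}$$

Now $\|E_0\|\le\eta T$, $1/t_i\le\eta$ and $\sum_{i<j}\nu^i\le t_j$. Summing (16) gives $E_j=O(\eta t_j)$. The remaining component of $b^{(j)}$ satisfies

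$$\|(I-\Pi)b^{(j)}\|=b_1^{(j)}|\delta^{(j)}|/\|p_*\|=O(t_j\|Y^{(j)}\|)=O(\eta t_j). \tag{17}$$

For $\eta$ sufficiently small relative to $\varrho$, these bounds give (11) at iteration $j$. This proves (10).

If $\nu=1$, then $t_j=T+j$. Relations (15)–(17) give $Y^{(j)}=O(1/j)$, $E_j=O(\log j)$ and $(I-\Pi)b^{(j)}=O(1)$, which prove the last assertion. □

The last $n-9$ variables in (8) serve to make $b_1$ large in the first iteration.

*Lemma 3: Let $W=I$, $\nu=1$ and $A=A_\sigma$. For every sufficiently large $n$ there is an initial gradient $\bar g$ whose run from $b^{(0)}=\mathbf 1$ satisfies $b^{(k)}/k\to v$ and $\zeta^{(k)}\to z$. At every iteration of this run, $g\ne0$, $Q(1)<8/5$, and no entry of $b$ equals $\epsilon^*$.*

*Proof:* Put $N=n-9$, $h=3/2$ and $z_0=1/\sqrt2$. A subscript $m$ denotes the common value of the middle eight components. Take

$$g^{(0)}=(1;\ \chi N^{-1/4};\ N^{-1/4}),\qquad\chi\in[1.7,1.8].$$

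All estimates are uniform in $\chi$ as $N\to\infty$.

*Iteration 0.* Both $d^TAd$ and $\|d\|^2$ equal $\sqrt N+O(1)$, so $Q(1)\to1$. With $p=d^2$ we have $\|p\|^2\to2$. Hence $b^{(1)}=Mp$, where $M=\lambda\sim\sqrt N/2$. Explicitly,

$$b^{(1)}=(M;\ \varphi;\ \tfrac12+o(1)),\qquad\varphi=\chi^2/2+o(1),$$

$$g^{(1)}=(-5-\sigma+o(1);\ hz_0+o(1);\ 0).$$

The last $N$ gradient components remain zero from now on. Their entries in $b$ decrease by $1$ per iteration and do not affect the first nine coordinates.

*Iteration 1.* Now $d_1=O(1/M)$ and $d_m=-hz_0/\varphi+o(1)$, so $Q(1)=h/\varphi+o(1)<8/5$. Formula (2) gives $\lambda d_m^2=h-\varphi+1+o(1)$. Therefore

$$b_1^{(2)}=M+O(1),\qquad b_m^{(2)}=h+o(1),$$

$$g_1^{(2)}=9/\varphi-5-\sigma+o(1),\qquad g_m^{(2)}=hz_0(1-h/\varphi)+o(1).$$

Since $9/1.62>5.5$, the component $g_1^{(2)}$ is positive and bounded away from zero. The ratio

$$\zeta_m^{(2)}=\frac{b_1^{(2)}g_m^{(2)}}{b_m^{(2)}g_1^{(2)}}$$

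is continuous in $\chi$. It tends to $-\infty$ at $\chi=1.7$ and to $+\infty$ at $\chi=1.8$. Choose $\chi$ so that it equals $z_0$.

*Iteration 2.* We now have $d=d_1\xi_*$ and $Q(1)=O(1/M)$. With $p=p_*$, (2) gives $\lambda=-M/3+O(1)$. Thus

$$b_1^{(3)}=2M/3+O(1),\qquad b_m^{(3)}=-M/6+O(1).$$

Since $A\xi_*=(\sigma,0,\dots,0)$, the step leaves $g_m$ unchanged and multiplies $g_1$ by $1+O(1/M)$. The safeguarded entry $\tilde b_m$ changes from $h+o(1)$ to $1$. Consequently

$$\zeta_m^{(3)}=\tfrac23hz_0+o(1)=z_0+o(1).$$

For large $N$, the first nine coordinates therefore satisfy (9) with $T=M$ and with the constant $\eta$ that Lemma 2 provides in dimension nine. That lemma proves the assertions for these coordinates. For the others, $b_i^{(k)}=\frac12+o(1)-(k-1)$ for $k\ge1$, while $v_i=-1$ and the corresponding components of $z$ vanish. □

*Theorem 2: Fix $\sigma\in[0,\frac12]$ and a sufficiently large $n$. There are $\nu_0\in[\frac12,1)$, $c_0>0$ and an open neighborhood $\mathcal U$ of $(A_\sigma,\bar g)$ with the following property. Let $f=\frac12x^TAx$, where $A\succ0$ has smallest eigenvalue $\mu$ and $(A,Ax^{(0)})\in\mathcal U$. For every $\nu\in[\nu_0,1]$, Algorithm 1 with $W=I$ takes only unit steps and satisfies*

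$$f_k\ge c_0f_0\exp(-96\,\mu S_k)\qquad\text{for all }k\ge0. \tag{18}$$

*If $\nu=1$, then for some $C>0$ depending on the run,*

$$b^{(k)}=kv+O(\log k),\qquad f_k\sim Ck^{-2\sigma_A/v_1}. \tag{19}$$

*Proof:* Take $\eta$ from Lemma 2 in dimension $n$. At some iteration $K$, the run of Lemma 3 satisfies (9) strictly with $T=K$. By the last sentence of Lemma 3, its first $K$ iterations depend continuously on $(A,g^{(0)},\nu)$. We can therefore choose $\mathcal U$, $\nu_0$ and $c_1>0$ so that these iterations take unit steps, (9) holds at iteration $K$, and $|g_1^{(K)}|\ge c_1\|g^{(0)}\|$.

Block inversion gives

$$A^{-1}=\xi_*\xi_*^T/\sigma_A+\operatorname{diag}(0,H^{-1}). \tag{20}$$

After shrinking $\mathcal U$, we have $\mu\le\sigma_A\le1$ and $\sigma_A/\mu\le\|\xi_*\|^2+\sigma_A\|H^{-1}\|\le6$.

At iteration $K+j$ we have $g=g_1(1,\zeta/b_1)$. By (10) and (20),

$$f=\tfrac12g^TA^{-1}g\ge\frac{(g\cdot\xi_*)^2}{2\sigma_A}\ge\frac{g_1^2}{12\mu}. \tag{21}$$

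By convexity, (10) and (21),

$$f-f^+\le-g\cdot d=\frac{g_1^2}{b_1}\Big(1+\frac{\|\zeta\|^2}{b_1}\Big)\le\frac{4g_1^2}{t_j}\le\frac{48\mu}{t_j}f .$$

Since $t_j\ge100$, we have $48\mu/t_j\le\frac12$. Since $q=\nu$, we also have $t_j\ge\tau_j$. Hence $f_{K+j}\ge f_K\exp(-96\mu S_j)$. Moreover, (21) and $f_0\le\|g^{(0)}\|^2/(2\mu)$ give $f_K\ge c_1^2f_0/6$. As $f_k$ is decreasing, (18) follows with $c_0=c_1^2/6$.

Now let $\nu=1$. Lemma 2 gives the first part of (19), and then (13) gives

$$\frac{g_1^{(k+1)}}{g_1^{(k)}}=1-\frac{\sigma_A}{v_1k}+O\Big(\frac{\log k}{k^2}\Big).$$

So $k^{\sigma_A/v_1}g_1^{(k)}$ has a nonzero limit. Finally $g/g_1\to(1,0,\dots,0)$, and (20) yields $f\sim g_1^2/(2\sigma_A)$. □

*Remark 3:* For $\sigma=\frac12$, the matrix $A_\sigma$ has extreme eigenvalues $4\pm\sqrt{61}/2$. Its condition number is below $84$, yet the undamped run has $f_k\sim Ck^{-3/2}$.

For $\sigma=0$, the set $\mathcal U$ contains problems with $L\le8$ and every sufficiently small $\mu>0$, all with the same $c_0$ and $\nu_0$. Fix a large $n$, and consider linear problems with $L\le8$ and small $\mu$. Then (5), (7) and (18) give two conclusions.

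- For $\nu\in[\nu_0,1)$, the worst-case R-linear factor of $f_k$ is $1-\Theta(\mu(1-\nu))$.
- For $\nu=1$ and small $\varepsilon$, the worst-case number of iterations needed to reach $f_k\le\varepsilon f_0$ is $\varepsilon^{-\Theta(1/\mu)}$.

Theorem 2 also applies to any line search that returns the unit step whenever that step satisfies the Armijo inequality. This includes the usual nonmonotone backtracking rules.

### B. THE DFP-TYPE WEIGHT: CONVERGENCE TO A NONSTATIONARY POINT

For $W=B$ the correction is quadratic in $b$, and it can overcome any fixed damping. Fix $\nu\in(0,1)$ and consider

$$f(x)=\tfrac12\big(\Lambda x_1^2+(1-\omega)x_2^2\big),\qquad\Lambda>0,\quad0<\omega<1. \tag{22}$$

We select $\omega$ by a standard nested-interval argument. In this subsection put

$$\zeta=|d_2/d_1|,\qquad\rho=\zeta^2,\qquad D=b_1^2+\rho^2b_2^2,\qquad\Delta=\Lambda+(1-\omega)\rho-b_1-\rho b_2 .$$

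Formula (2) becomes

$$c_1=\frac{b_1^2\big(\Delta+\rho(1-\rho)b_2^2\big)}{D},\qquad c_2=\frac{b_2^2\big(\rho\Delta+(\rho-1)b_1^2\big)}{D}, \tag{23}$$

and $c_1+\rho c_2=\Delta$. The quantities governing the line search and the test (3) are

$$Q(\alpha)=\alpha\,\frac{\Lambda+(1-\omega)\rho}{\tilde b_1+\rho\tilde b_2},\qquad V=\frac{D}{(1+\rho)(b_1^2+\rho b_2^2)}.$$

The test reads $V\ge\nu_1$.

Let $P\ge6$. Call a compact interval $\mathcal I\subset(0,1/(100P)]$ *admissible* at a given iteration if the following conditions hold there.

- The pair $(g,b)$ depends continuously on $\omega\in\mathcal I$, and $g_1\neq0$.
- On $\mathcal I$ we have $\omega b_1\ge2000$, $b_1\ge2\Lambda$ and $-P\le b_2/b_1\le-\frac18$.
- The function $\zeta=b_1|g_2/g_1|$ maps $\mathcal I$ onto $[\frac12,2]$.

*Lemma 4: On an admissible interval, (3) holds and*

$$g_1^+=(1-\Lambda/b_1)g_1,\qquad g_2^+=\omega g_2. \tag{24}$$

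*Some subinterval is admissible at the next iteration, and on it $b_1^+\ge2b_1$.*

*Proof:* Here $\tilde b=(b_1,1)$ and $Q(1)\le1$, which gives (24). Also $V\ge\min\{1,\rho\}/(1+\rho)\ge\frac15$.

Put $e=b_2/b_1$ and $u=b_1^+/b_1$. Since $|\Delta|/b_1\le2+\rho|e|$, (23) gives

$$|u-b_1\Phi|\le4,\qquad\text{where }\Phi=\frac{\rho(1-\rho)e^2}{1+\rho^2e^2}.$$

Consider the continuous function $Z=\zeta\omega u/(1-\Lambda/b_1)$ on $\mathcal I$.

- At a point where $\zeta=\frac12$, we have $\Phi=3e^2/(16+e^2)>1/400$. Hence $Z\ge(5-4\omega)/2>2$.
- At a point where $\zeta=2$, we have $\Phi\le-3/20$. Hence $Z<0$.

So $Z$ maps some compact subinterval $\mathcal I'$ onto $[\frac12,2]$. On $\mathcal I'$ we have $u\ge1/(8\omega)\ge12P$, and in particular $b_1^+\ge2b_1$.

The identity $c_1+\rho c_2=\Delta$ gives

$$b_1^++\rho b_2^+=\Lambda+(1-\omega)\rho-(1-\nu)(b_1+\rho b_2).$$

Dividing by $b_1^+=ub_1$, we obtain $|1+\rho e^+|\le(2+4P)/u\le\frac12$. Thus $-6\le e^+\le-\frac18$. It follows that $\tilde b^+=(b_1^+,1)$, and (24) shows that $\zeta^+=Z$. Hence $\mathcal I'$ is admissible. □

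*Lemma 5: There are $\Lambda$, $P$, an initial gradient and an interval of values of $\omega$ that is admissible at iteration $4$ of the run from $b^{(0)}=\mathbf 1$. On this interval, (3) holds at iterations $0,\dots,3$.*

*Proof:* For an integer $i\ge1$ put

$$R=\sqrt{6\cdot4^i-1},\qquad\theta=3\cdot2^i,\qquad\rho_1=\frac1{R(\theta-1)^2},\qquad G=\frac{\theta-1}{4\sqrt R}.$$

As $i\to\infty$, we have $\theta/(1+R)\to\sqrt{3/2}$, $\rho_1R^2\to0$ and $G\to\infty$. Fix $i$ so that

$$1<\frac\theta{1+R}<\frac85,\qquad\rho_1R^2<\frac1{100},\qquad G\ge6000,\qquad P:=\frac{2(1-\nu)}{\rho_1^2}\ge6 .$$

Define

$$\beta=\frac{\rho_1(1-\rho_1)R^2}{(1+R^2)^2(1+\rho_1^2R^2)}>0 .$$

Take $g^{(0)}=(1,\sqrt R)$, $\Lambda=3\cdot2^j$ and

$$\omega=\frac{\chi G}{(1-\nu)\beta^2\Lambda^4},\qquad\chi\in[\tfrac14,4].$$

We let $j\to\infty$. The relations $\sim$ below are componentwise and uniform in $\chi$. Every step length named is a power of two and is returned by the rule following (4).

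*Iteration 0.* Here $\rho=R$ and $V\ge\frac12$. For $\alpha=\theta/\Lambda$ we have $Q(\alpha)\to\theta/(1+R)$. Since $\Delta\sim\Lambda$,

$$g^{(1)}\sim(1-\theta,\ \sqrt R),\qquad b^{(1)}\sim\frac{\Lambda}{1+R^2}\,(1,R).$$

*Iteration 1.* Here $\tilde b=b$ and $\rho\to\rho_1$, and the limit of $V$ exceeds $\frac12$. For $\alpha=4^{-i-1}$ we have $\alpha\Lambda/b_1\to\frac32$ and $Q(\alpha)\to3/(2+2\rho_1R)$. Since $\Delta=O(\Lambda)$, (23) gives

$$g^{(2)}\sim\Big(\frac{\theta-1}2,\ \sqrt R\Big),\qquad b^{(2)}\sim\beta\Lambda^2\Big(1,-\frac1{\rho_1}\Big).$$

*Iteration 2.* Here $\tilde b=(b_1,1)$ and $\rho\asymp\Lambda^4$. Thus $V\to1$ and $Q(1)\to1$. We have $\Delta\sim-\rho b_2$ and $D\sim\rho^2b_2^2$, so $c_1\sim-b_1^2$ and $c_2\sim-b_2$. Hence

$$g^{(3)}\sim\Big(\frac{\theta-1}2,\ \omega\sqrt R\Big),\qquad b^{(3)}\sim\Big(-\beta^2\Lambda^4,\ \frac{(1-\nu)\beta\Lambda^2}{\rho_1}\Big).$$

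*Iteration 3.* Here $\tilde b=(1,b_2)$ and $\rho\asymp\Lambda^{-12}$. Thus $V\to1$, and $Q(\alpha)\to\frac32$ for $\alpha=3/(2\Lambda)$. We have $\Delta\sim-b_1$ and $D\sim b_1^2$, so $c_1\sim-b_1$ and $c_2\sim-b_2^2$. Hence

$$g^{(4)}\sim\Big(-\frac{\theta-1}4,\ \omega\sqrt R\Big),\qquad b^{(4)}\sim(1-\nu)\beta^2\Lambda^4\,\Big(1,-\frac P2\Big).$$

At iteration $4$ we therefore have

$$\zeta\to\chi,\qquad\omega b_1\sim G\zeta,\qquad b_2/b_1\to-P/2,\qquad b_1/\Lambda\to\infty,\qquad\omega\to0 .$$

Fix a large $j$. The step lengths and safeguard decisions are the same for all $\chi\in[\frac14,4]$, so $(g^{(4)},b^{(4)})$ is continuous in $\omega$. Some compact subinterval is mapped by $\zeta$ onto $[\frac12,2]$. On it $\omega b_1\ge G/3\ge2000$, and the other admissibility conditions follow from the displayed limits. □

*Theorem 3: Let $\nu\in(0,1)$ and $\varsigma,\epsilon^*,\nu_1\in(0,\frac15]$. There are a strongly convex problem of the form (22) and a starting point for which Algorithm 1 with $W=B$ satisfies (3) at every iteration and converges to a point with nonzero gradient.*

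*Proof:* Lemmas 5 and 4 give nested nonempty compact intervals $\mathcal I_4\supset\mathcal I_5\supset\cdots$, with $\mathcal I_k$ admissible at iteration $k$. Choose $\omega$ in their intersection. Put $A=\operatorname{diag}(\Lambda,1-\omega)$ and $x^{(0)}=A^{-1}g^{(0)}$.

The test (3) holds throughout this run, and $\Lambda/b_1^{(k)}\le2^{3-k}$ for $k\ge4$. By (24), $g_2^{(k)}\to0$, whereas

$$g_1^{(k)}\to g_1^{(4)}\prod_{l\ge4}\Big(1-\frac{\Lambda}{b_1^{(l)}}\Big)\ne0 .$$

Thus $x^{(k)}=A^{-1}g^{(k)}$ converges to a nonstationary point. □

The residual in (22) is linear with a nonsingular Jacobian, so Assumptions 1–3 of [1] all hold.

## V. CONCLUSION

With the direction safeguard, the R-linear convergence stated in [1] holds for the identity weight under Assumptions 1 and 2. The damping is essential: in large fixed dimension and for $\nu$ near $1$, the worst-case speed is proportional to $1-\nu$, and at $\nu=1$ the rate is polynomial on an open set of linear problems. For the DFP-type weight, no damping factor in $(0,1)$ guarantees convergence.

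Both constructions use negative entries that stay in the stored matrix although the search direction ignores them. For the identity weight, clipping those entries restores linear convergence (Remark 2).

Three questions remain open. The factor $\sqrt n$ in (7) is not matched by (18). The example of Theorem 3 is ill-conditioned and finely tuned, and we do not claim that it survives perturbation. Finally, the constructions do not cover Wolfe line searches.
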